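# Safely Optimal in Polynomial Time: The √d Price of Pure Exploration with Unknown Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a safe and $\epsilon$-optimal policy in Gaussian bandits with $K$ arms and $d$ unknown linear constraints. The algorithm PRUNE of Das, Azize and Basu approaches the characteristic time $T^\star$ as $\delta\to0$, but it needs an answer grid and an oracle for a non-convex problem. We give an algorithm, SPRUCE, that needs neither and runs in polynomial time per round. It attains $T^\star$ asymptotically in both unstructured and linear bandits. At every confidence level, its expected stopping time in unstructured bandits is $\tilde O(\sqrt d)\,T^\star\log(1/\delta)$ plus a polynomial remainder. The same holds in linear bandits, up to a correlation factor when the features have no intercept. The exponent $1/2$ cannot be lowered unless 3SAT has randomised $2^{O(N^\vartheta)}$-time algorithms for every $\vartheta>1/2$. No constant factor is achievable with polynomial time and remainder unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

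## 1. Introduction

A fixed-confidence pure exploration algorithm samples noisy arms until it can name a correct answer with error probability at most $\delta$. Its benchmark is $T^\star\log(1/\delta)$, where the characteristic time $T^\star$ is determined by a game between an allocation and a confusing instance (Garivier & Kaufmann, 2016). For best-arm identification this game is easy to solve. We consider a problem in which it is hard.

**Motivation.** Suppose that each pull reveals a reward and $d$ costs, such as the efficacy and the side effects of a treatment. The agent must recommend a mixture of arms that respects every cost limit and is nearly the best such mixture. To justify the recommendation, it must exclude a continuum of competing mixtures whose feasibility is itself uncertain. A guarantee should therefore account for both the samples and the computation, at the confidence level actually requested.

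**Related Work.**

*Pure exploration under constraints.* Carlsson et al. (2024) treat known constraints, and Das & Basu (2026) treat unknown ones through a Lagrangian relaxation. Lardy et al. (2025) identify the best arm under one unknown constraint, and expect a computational cost exponential in $d$ for several.

The closest work is Das, Azize & Basu (2026a). They state that PRUNE is asymptotically optimal with polynomial cost per round, and their finite-confidence bound contains a factor $e^{Kd}$. Their extended version (2026b) proves optimality for unstructured arms up to the mesh of an answer grid. Its running-time bound excludes the grid search and assumes an oracle for the minimisation over the confusing policy. Removing the grid and completing the linear case are left open.

*General answer sets.* Degenne & Koolen (2019), Poiani et al. (2026) and Degenne & Serré (2026) obtain asymptotic optimality in general frameworks. They do not give polynomial-time algorithms for the present problem.

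*Norm maximisation.* Maximising a Euclidean norm over a polytope is NP-hard (Bodlaender et al., 1990). For an $m$-dimensional body given by an oracle, the best polynomial-time factor for the squared norm has order $m/\log m$ (Brieden et al., 1998). The polytopes that arise here can have dimension far larger than $d$.

Our question is: *how close to $T^\star$ can a polynomial-time algorithm come without waiting for $\delta$ to vanish?*

**Contributions.**

1. *An oracle-free algorithm (Theorem 2).* SPRUCE is within a factor $\tilde O(\sqrt d)$ of $T^\star\log(1/\delta)$ at every $\delta$, with a remainder that is polynomial in $K,d$ and nearly linear in $T^\star$. It also attains $T^\star$ exactly as $\delta\to0$, including in linear bandits.

2. *A convex description of good allocations (Lemma 2).* Up to a constant factor in unstructured bandits, one linear program selects the answer and a family of polytopes describes its competitors. This holds for any reward-cost correlation.

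3. *A matching computational lower bound (Theorem 1).* Under the stated hypothesis on 3SAT, no algorithm with polynomial time and remainder achieves a factor $d^{1/2-\gamma}$, for any $\gamma>0$.

## 2. Problem Formulation

### 2.1. Unstructured and Linear Bandits with Linear Constraints

There are $K\ge2$ arms and $d\ge1$ constraints. The arm features are the columns $x_a$ of a matrix $X\in\mathbb R^{m\times K}$ of rank $m$. *Unstructured* bandits are the case $X=I_K$.

An instance is any matrix $\Theta\in\mathbb R^{(d+1)\times m}$. Its row $0$ is the reward parameter $\theta^\top$, and its other rows form the cost matrix $B$. Pulling arm $a$ returns an independent sample of $\mathcal N(\Theta x_a,\Sigma)$, where
$$\Sigma=\begin{pmatrix}1&\Sigma_{rc}^\top\\ \Sigma_{rc}&\Sigma_c\end{pmatrix}\succ0$$
is known. We choose units so that $\Sigma$ has unit diagonal.

The model has an *intercept* if some $y$ satisfies $y^\top x_a=1$ for all $a$. Set
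$$\kappa=\begin{cases}1&\text{if the model has an intercept},\\ (1-\Sigma_{rc}^\top\Sigma_c^{-1}\Sigma_{rc})^{-1}&\text{otherwise}.\end{cases}$$
Thus $\kappa=1$ for all unstructured bandits, and whenever the reward is uncorrelated with the costs.

### 2.2. Goal: Correctness, Samples and Time

Let $\triangle_K$ be the probability simplex and $Z=X\triangle_K$. For $\epsilon>0$, the correct policies are
$$\Pi(\Theta)=\{p\in\triangle_K:\ BXp\le0,\ \ \theta^\top(u-Xp)\le\epsilon\ \text{ for all }u\in Z\text{ with }Bu\le0\}.$$

**Definition 1 ($\delta$-correctness).** An algorithm with stopping time $\tau_\delta$ and recommendation $\hat p$ is $\delta$-correct if $\mathbb P_\Theta(\tau_\delta<\infty,\ \hat p\notin\Pi(\Theta))\le\delta$ for every $\Theta$.

Algorithms are Turing machines, possibly randomised. They receive rational $(X,\Sigma,\epsilon,\delta)$ and read finitely many bits of each observation. We write $\mathsf b$ for the input length plus the length of the integer part of the largest observation so far.

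## 3. Fundamental Hardness of Efficiently Identifying Safely Optimal Policies

### 3.1. Certificates and the Characteristic Time

Write $\|\xi\|_\Sigma^2=\xi^\top\Sigma^{-1}\xi$. For $n\in\mathbb R_+^K$, let $\|\Delta\|_n^2=\sum_an_a\|\Delta x_a\|_\Sigma^2$. The constant in the information-theoretic lower bounds of Das et al. (2026a,b) is, for unrestricted parameters,
$$\frac1{T^\star(\Theta)}=\sup_{p\in\Pi(\Theta)}\ \sup_{w\in\triangle_K}\ \inf_{\Theta':\,p\notin\Pi(\Theta')}\tfrac12\|\Theta'-\Theta\|_w^2 .\tag{1}$$
We have $T^\star>0$, because one bounded set of instances with nearly zero costs contains an alternative to every policy. In upper bounds we assume $T^\star<\infty$.

**Definition 2 (Certificate).** A *design* is a vector $n\in(0,\infty)^K$, and its *mass* is $\|n\|_1$. A pair $(p,n)$ is a *certificate at* $\Theta$ if $p\in\Pi(\Theta')$ whenever $\|\Theta'-\Theta\|_n<1$.

**Lemma 1.** The infimum of the masses of certificates at $\Theta$ is $T^\star(\Theta)/2$. Increasing $n$ preserves a certificate. If $(p,n)$ is a certificate at $\Theta$ and $\|\Theta'-\Theta\|_n\le\beta<1$, then $(p,n/(1-\beta)^2)$ is a certificate at $\Theta'$.

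*Proof.* The first two claims hold because $\|\Delta\|_n^2$ is linear and nondecreasing in $n$. The last is the triangle inequality. ∎

We call the last operation *shifting* the certificate to $\Theta'$.

### 3.2. Lower Bound on the Sample Complexity of Efficient Algorithms

**Definition 3 (Ratio and overhead).** An algorithm has *ratio* $R(K,d)$ and *overhead* $\Psi(K,d)$ if it is $\delta$-correct and, for some constant $C\ge1$, round $t$ takes time at most $\Psi\cdot(\mathsf b+t)^C$ and
$$\mathbb E_\Theta[\tau_\delta]\le R\,T^\star\log\tfrac1\delta+\Psi\cdot\left(K+d+\tfrac1\epsilon+T^\star\right)^C\left(\log\tfrac1\delta\right)^{1-1/C}$$
for all $\Theta$, all $\epsilon$ and all $\delta\le1/4$.

Overhead $1$ therefore means polynomial time and a polynomial remainder.

For $\vartheta<1$, let $\mathrm H(\vartheta)$ be the hypothesis that no bounded-error randomised algorithm decides 3SAT with $N_0$ clauses in time $2^{O(N_0^\vartheta)}$. We do not assume the Exponential Time Hypothesis.

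**Theorem 1 (Computational lower bound).** The following hold with $\Sigma=I$, both for unstructured bandits and for linear bandits with an intercept and $m\le2d$.

(a) If $\mathrm H(\vartheta)$ holds for some $\vartheta>1/2$, then for all constants $\gamma,C'>0$, no algorithm has ratio $O(d^{1/2-\gamma}\log^{C'}K)$ and overhead $1$.

(b) No algorithm has constant ratio and overhead $1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(c) If $\mathrm H(\vartheta)$ holds and $0<\vartheta'<\vartheta$, no algorithm has constant ratio and overhead $2^{d^{\vartheta'}}$.

*Proof sketch.* All rewards are zero, and the constraints encode a formula. If the formula is unsatisfiable, all nearly feasible policies are close together and $T^\star$ is small. If it is satisfiable, two feasible policies are far apart and no correct algorithm stops early. Simulating the algorithm decides which case holds. For (a), we obtain a gap $M^{1-\gamma}$ with $M^{2+o(1)}$ constraints. Appendix B has the full proof.

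**Consequences.** If $\mathrm H(\vartheta)$ holds for every $\vartheta<1$, then attaining $T^\star$, even up to a constant, requires an overhead nearly exponential in $d$. An algorithm can place this overhead in its running time or in its remainder. For mixed policies, this gives a precise form to the concern of Lardy et al. (2025).

## 4. Algorithm Design: SPRUCE

SPRUCE (**S**afe **P**olicy **R**ecommendation **U**sing **CE**rtificates) follows the explore-then-verify pattern of Karnin (2016) and Chen et al. (2017). It has three components.

1. **Allocation.** It estimates $\Theta$ and computes a certificate $(p,n)$ at the estimate.
2. **Stopping.** It draws fresh samples in proportion to $n$, and stops if they agree with the estimate.
3. **Recommendation.** It returns $p$.

### 4.1. Computing Allocation Policies with Semidefinite Programming

Let $V(n)=\sum_an_ax_ax_a^\top$ and $\|v\|_{n,*}^2=v^\top V(n)^{-1}v$. Let $\|z\|_X=\min\{\|w\|_1:Xw=z\}$ be the norm of Elfving (1952). Appendix A constructs a polyhedral norm $\psi$ with
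$$\tfrac12\|\xi\|_\Sigma\le\psi(\xi)\le\|\xi\|_\Sigma .$$
Put $c=1/(600\lceil\sqrt\kappa\rceil)$.

**The answer.** For a scale $T\in\{4^k:k\in\mathbb Z\}$, solve the linear program
$$\phi(T)=\max\{\theta^\top z:\ z\in Z,\ \ Bz+T^{-1/2}\|z\|_X\mathbf 1\le0\}.\tag{2}$$
Let $z=Xp$ be any maximiser and let $s=T^{-1/2}\|z\|_X$.

**The competitors.** For $r\ge0$, let $Q_r$ be the set of $u\in Z$ for which some $\xi,\xi'\in\mathbb R^{d+1}$ satisfy
$$\psi(\xi)\le r,\quad \psi(\xi')\le cs,\quad Bu+(\xi+\xi')_{1:d}\le0,\quad \theta^\top(u-z)+\xi_0\ge\epsilon .\tag{3}$$
For a perturbation $\Delta$ of $\Theta$, the vector $\xi$ stands for $\Delta(u-z)$ and $\xi'$ stands for $\Delta z$. The polytopes $Q_r$ do not depend on the design. We ask the design to satisfy
$$\|z\|_{n,*}\le cs,\qquad \|u-z\|_{n,*}\le r\quad\text{for all }r\ge0,\ u\in Q_r.\tag{4}$$

**Lemma 2 (Convex description).**

(i) If $n$ satisfies (4), then $(p,n)$ is a certificate at $\Theta$.

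(ii) Suppose that $\Theta$ has a certificate of mass at most a scale $T_0$. Then, for at least one $T\in\{T_0,4^7T_0\}$, program (2) is feasible and some design of mass at most $4T/c^2$ satisfies (4).

Checking (4) still requires maximising a norm over a polytope. We relax it with products of linear inequalities (Sherali & Adams, 1990; Lovász & Schrijver, 1991).

Let $P=\{\omega\in\mathbb R^k:l_1(\omega),\dots,l_J(\omega)\ge0\}$ be a nonempty bounded polytope, with $J\ge2$, and let $l_0=1$. Let $\mathcal K(P)$ be the cone of quadratic polynomials $f$ such that $f-\sum_{i,j=0}^J\Lambda_{ij}l_il_j$ is nonnegative on $\mathbb R^k$ for some $\Lambda_{ij}\ge0$. Every such $f$ is nonnegative on $P$.

**Lemma 3 (Loss of the relaxation).** Let $A$ be an affine map and $g$ a standard Gaussian vector. Put
$$R=\max_{\omega\in P}\|A\omega\|_2,\qquad W^2=\mathbb E\max_{\omega\in P}\langle g,A\omega\rangle^2 .$$
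Then $\beta-\|A\omega\|_2^2\in\mathcal K(P)$ for every $\beta>5RW\sqrt{\log2J}$.

Each $Q_r$ is the convex hull of mixtures of at most $d+2$ arms. Hence $W/R=O(\sqrt{d\log K})$, whatever the dimension of $Q_r$. This is the source of the factor $\sqrt d$.

**Proposition 1 (Planner).** There are an explicit integer
$$\rho=O\Big(\kappa\sqrt{\min\{m,\ d\log K\}\,\log(K+d)}\Big)$$
and a deterministic polynomial-time procedure $\mathrm{PLAN}(\Theta,T)$, for rational $\Theta$ and a scale $T$, with the following properties. It either fails or returns a certificate at $\Theta$ of mass at most $\rho T$. It does not fail if $\Theta$ has a certificate of mass at most $T$.

Lemma 2 is proved in Appendix C. Lemma 3 and Proposition 1 are proved in Appendix D.

### 4.2. Stopping Time

Let $L=\lceil\log(1/\delta)\rceil$ and $D=K\lceil4\log K+2d+2\rceil$. Let $\eta$ be the largest power of two that is at most $\min\{1/4,(D/L)^{1/4}\}$. Set
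$$h=\frac{128D}{\eta^3},\qquad T_k=4^{k-\lceil\log_4L\rceil},\qquad \lambda_k=h+\frac{2(L+\lceil\log2k^2\rceil)}{(1-2\eta)^2}.$$

To recover the exact constant as $\delta\to0$, SPRUCE also keeps a *library*, in the spirit of universal search (Levin, 1973). A fixed procedure enumerates all rational triples $(\Theta^0,p^0,n^0)$. It uses the decision method of Tarski (1951) to keep those in which $(p^0,n^0)$ is a certificate at $\Theta^0$. The library is the output of this procedure after $L$ machine steps.

**Algorithm 1: SPRUCE.** Build the library. Then, for phases $k=1,2,\dots$:

1. Pull each arm $\lceil\rho T_kh/K\rceil$ times. Let $\hat\Theta$ be the least-squares estimate from these pulls.
2. Run $\mathrm{PLAN}(\hat\Theta,T_k)$. If it fails, go to the next phase.
3. For each library entry, round $\|\hat\Theta-\Theta^0\|_{n^0}$ up to a multiple $\beta$ of $\eta$. If $\beta<1$, shift the entry to $\hat\Theta$. Let $(p,n)$ have least mass among these certificates and that of the planner.
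4. Pull each arm $a$ a further $\lceil\lambda_kn_a\rceil$ times. Let $\tilde\Theta$ be the least-squares estimate from these pulls alone.
5. If $\|\tilde\Theta-\hat\Theta\|_n\le\eta$, stop and recommend $p$.

Both estimates are computed as rational matrices. The precision is chosen so that the numerical error is at most $\eta/4$ in $\|\cdot\|_{n'}$ for every design $n'$ of mass at most $\rho T_k$.

**Lemma 4 (Correctness).** SPRUCE is $\delta$-correct.

### 4.3. Optimality of SPRUCE

**Theorem 2 (Main result).** For unstructured and linear bandits, SPRUCE is $\delta$-correct and satisfies the following.

(i) Round $t$ takes time polynomial in $\mathsf b$ and $\log t$, with no oracle.

(ii) For a universal constant $C$, every $\Theta$ and every $\delta\in(0,1)$,
$$\mathbb E_\Theta[\tau_\delta]\le C\rho\Big[T^\star\log\tfrac1\delta+(1+T^\star)\big(K(d+\log K)+\log\log(3+T^\star)\big)\Big].$$

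(iii) For every $\Theta$, $\ \limsup_{\delta\to0}\mathbb E_\Theta[\tau_\delta]/\log(1/\delta)\le T^\star$.

Lemma 4 and Theorem 2 are proved in Appendix E.

**Connection to Das et al. (2026a,b).** Parts (i) and (iii) give their optimality statement without a grid or an oracle, and cover linear bandits. Part (ii) is the main addition. Its remainder has no exponential term and depends on the instance only through $T^\star$.

For unstructured bandits, SPRUCE has overhead $1$ and ratio $O(\sqrt d\log(K+d))$. By Theorem 1(a), the exponent of $d$ is optimal.

## 5. Discussions, Limitations, and Future Works

Under $\mathrm H(\vartheta)$ for one $\vartheta>1/2$, the best ratio achievable with polynomial time and remainder is $d^{1/2\pm o(1)}$, up to logarithmic factors in $K$. Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone, this paper excludes only constant ratios.

The constants in $\rho$ are large and have not been optimised. The library helps only at extremely small $\delta$, and Theorem 1(b,c) shows that such a delay is unavoidable in the worst case. We do not know whether $\kappa$ is necessary for linear models without an intercept.

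Part (ii) uses the characteristic time for unrestricted parameters, as do the closed forms of Das et al. A known bounded domain can make the characteristic time smaller. Remark 1 covers such domains for part (iii) only. Unknown nonlinear constraints are not treated here.

## References

- Aaronson, S., Impagliazzo, R., Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.
- Alon, N., Babai, L., Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Baraniuk, R., Davenport, M., DeVore, R., Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- Berger, B. The fourth moment method. *SIAM J. Comput.*, 1997.
- Bodlaender, H., Gritzmann, P., Klee, V., van Leeuwen, J. Computational complexity of norm-maximization. *Combinatorica*, 1990.
- Braverman, M., Ko, Y. K., Rubinstein, A., Weinstein, O. ETH hardness for densest-$k$-subgraph with perfect completeness. *SODA*, 2017.
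- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M. Approximation of diameters: randomization doesn't help. *FOCS*, 1998.
- Carlsson, E., Basu, D., Johansson, F., Dubhashi, D. Pure exploration in bandits with linear constraints. *AISTATS*, 2024.
- Chen, L., Gupta, A., Li, J., Qiao, M., Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- Das, U., Azize, A., Basu, D. Safely optimal: pure exploration in bandits with unknown linear constraints. *ICML Workshop on Hypothesis Testing*, 2026a. Extended version, arXiv:2612.41198, 2026b.
- Das, U., Basu, D. Learning to explore with Lagrangians for bandits under unknown constraints. *AISTATS*, 2026.
- Degenne, R., Koolen, W. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Degenne, R., Serré, G. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
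- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Dinur, I., Manurangsi, P. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.
- Elfving, G. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- Garivier, A., Kaufmann, E. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Grötschel, M., Lovász, L., Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Lardy, T., Katsimerou, C., Koolen, W. Constrained best arm identification. *NeurIPS*, 2025.
- Levin, L. Universal sequential search problems. *Probl. Inf. Transm.*, 1973.
- Lovász, L., Schrijver, A. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1991.
- Moshkovitz, D., Raz, R. Two-query PCP with subconstant error. *J. ACM*, 2010.
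- Nemirovski, A., Roos, C., Terlaky, T. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.
- Papadimitriou, C., Yannakakis, M. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Poiani, R., Bernasconi, M., Celli, A. Pure exploration with infinite answers. *AISTATS*, 2026.
- Raghavendra, P., Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Sherali, H., Adams, W. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- Tarski, A. *A Decision Method for Elementary Algebra and Geometry*. 1951.

# Appendix

## A. Notations and Elementary Facts

Auxiliary symbols are local to each appendix.

**(F1)** Cauchy–Schwarz gives $\|\Delta v\|_\Sigma\le\|\Delta\|_n\|v\|_{n,*}$. For $v\ne0$, the matrix $\Delta=\xi v^\top V(n)^{-1}/\|v\|_{n,*}^2$ satisfies $\Delta v=\xi$ and $\|\Delta\|_n=\|\xi\|_\Sigma/\|v\|_{n,*}$.

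**(F2)** We have $|\xi_j|\le\|\xi\|_\Sigma$, and both sides equal $1$ at $\xi=\Sigma e_j$. Let $\varrho^2=\Sigma_{rc}^\top\Sigma_c^{-1}\Sigma_{rc}$. Block inversion and Cauchy–Schwarz give
$$\|(0,\xi_{1:d})\|_\Sigma^2\le\frac{\xi_{1:d}^\top\Sigma_c^{-1}\xi_{1:d}}{1-\varrho^2}\le\frac{\|\xi\|_\Sigma^2}{1-\varrho^2}.$$

**(F3)** Let $w$ attain $\|z\|_X$, and put $n^z_a=|w_a|/\|w\|_1$, with $n^z=0$ when $z=0$. If $n\ge Tn^z$, then
$$\|z\|_{n,*}^2\le\sum_aw_a^2/n_a\le\|z\|_X^2/T.$$
Conversely, every design satisfies $\|z\|_X\le\|n\|_1^{1/2}\|z\|_{n,*}$. To see this, take $w_a=n_ax_a^\top V(n)^{-1}z$ and apply Cauchy–Schwarz.

**(F4)** If $Y_1,\dots,Y_J$ are each stochastically dominated by $\chi^2_k$, then $\mathbb E\max_iY_i\le4\log J+2k$. This follows from $\mathbb Ee^{Y_i/4}\le2^{k/2}$ and Jensen's inequality.

**The norm $\psi$.** Rounding an $LDL^\top$ factorisation gives a rational $G$ with $\frac34\Sigma^{-1}\preceq G^\top G\preceq\Sigma^{-1}$. Let $\sigma$ be uniform on an explicit four-wise independent family of $O(d^2)$ sign vectors (Alon et al., 1986), and set $\psi(\xi)=\mathbb E|\sigma^\top G\xi|$.

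The variable $Y=\sigma^\top G\xi$ satisfies $\mathbb EY^2=\|G\xi\|_2^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. As in Berger (1997), Hölder's inequality gives $\|G\xi\|_2/\sqrt3\le\psi(\xi)\le\|G\xi\|_2$. The bounds in Section 4.1 follow.

## B. Proof of the Lower Bound

### B.1. From a Gap Problem to a Bandit

A *gap instance* consists of:

- a product $\mathcal Y$ of $M$ probability simplices, called blocks, with $K_1$ coordinates in total;
- matrices $G\in\{0,\pm1\}^{d_1\times K_1}$ and $F\in\{0,\pm1\}^{d_2\times K_1}$, where each row of $F$ is supported in one block;
- an integer $g\ge4$ and a unit fraction $\beta\le1/g$.

The task is to distinguish two cases.

- **Yes:** some $y\in\mathcal Y$ has $Gy=0$ and $Fy\in\{\pm1\}^{d_2}$.
- **No:** every $y\in\mathcal Y$ with $\|Gy\|_\infty\le\beta$ has $\|Fy\|_2^2\le d_2/g$.

**Lemma 5.** Put $K=K_1+d_2+1$ and $d=2(M+d_1+d_2)$. Suppose that an algorithm for either model of Theorem 1 has ratio $R$ and overhead $\Psi$. Then gap instances with $g\ge2\cdot10^6R(K,d)$ can be decided with error at most $0.3$ in time polynomial in $\Psi,K,d,1/\beta$.

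*Proof.* Find $y^0\in\mathcal Y$ with $Gy^0=0$ by linear programming. If there is none, answer No. If $\|Fy^0\|_2^2>d_2/g$, answer Yes. Otherwise proceed as follows.

**Step 1: The instance.** There are $K_1$ label arms, $d_2$ probe arms and one spare arm. All mean rewards are zero. Let $\iota=1/(4MK_1g)$. For a policy $q$, put
$$y(q)=q_{\rm label}/\iota,\qquad v(q)=4d_2\,q_{\rm probe}-2\cdot\mathbf 1 .$$
Each $y\in\mathcal Y$ defines a policy $q[y]$ with $y(q[y])=y$ and $v(q[y])=Fy$. Indeed, this puts mass at most $1/4$ on the label arms and at most $3/4$ on the probe arms.

Let $\beta'=\beta/(4M)$. We impose $|f(q)|\le\beta'$ for each of the following affine functions $f$: a block sum of $y(q)$ minus $1$, a coordinate of $Gy(q)$, or a coordinate of $v(q)-Fy(q)$. On $\triangle_K$ these are $d$ homogeneous linear inequalities.

Multiply them by a common inverse-polynomial factor $\varsigma\le1$, so that all rows have norm at most $1$. This defines $B$. Put $\epsilon=\varsigma\beta'/(Kg)$.

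**Step 2: In the No case, $T^\star\le26/(g\epsilon^2)$.** Let $p=q[y^0]$ and $t_1=4/(g\epsilon^2)$. Give every arm the design weight $(\varsigma\beta')^{-2}$. Add $t_1/K_1$ to each label arm, $t_1/d_2$ to each probe arm, and $t_1$ to the spare arm. This design $n$ has mass at most $13/(g\epsilon^2)$.

Let $\|\Delta\|_n<1$. All entries of $\Delta$ are smaller than $\varsigma\beta'$ in absolute value. Hence $p$ is feasible under $\Theta+\Delta$, and any $q$ feasible under $\Theta+\Delta$ has $|f(q)|\le2\beta'$ for all the functions $f$.

Normalise the blocks of $y(q)$ to get $y'\in\mathcal Y$. Then $\|y'-y(q)\|_1\le\beta/2$, so $\|Gy'\|_\infty\le\beta$ and $\|v(q)-Fy'\|_\infty\le\beta$. The No condition now gives $\|v(q)-Fy^0\|_2\le3\sqrt{d_2/g}$.

For $e=q-p$ it follows that
$$d_2\|e_{\rm probe}\|_2^2\le\frac9{16g},\qquad \|e_{\rm label}\|_1\le\frac3{4K_1g},\qquad |e_{\rm spare}|\le\frac3{4\sqrt g}+\frac3{4g}.$$
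Thus $\|e\|_{n,*}^2\le4/(gt_1)=\epsilon^2$. By (F1), the reward of $q$ exceeds that of $p$ by at most $\epsilon$. So $(p,n)$ is a certificate, and Lemma 1 gives the claim.

**Step 3: In the Yes case, early stopping is unlikely.** Let $\delta=2^{-j}$ with $j\ge20$, and let $t_0=\lfloor j/(4000\epsilon^2)\rfloor$. Let $y^1$ witness the Yes case and put $e=q[y^1]-q[y^0]$. Since $\|Fy^0\|_1\le d_2/2$, we have $\|e_{\rm probe}\|_1\ge1/8$.

Let $\mu$ equal $17\epsilon\operatorname{sign}(e)$ on the probe arms and $0$ elsewhere. Then $\mu^\top e>2\epsilon$, and both $q[y^0]$ and $q[y^1]$ are feasible. Hence no policy is correct for both $(\mu,B)$ and $(-\mu,B)$.

Suppose that $\mathbb P_\Theta(\tau_\delta\le t_0)\ge1/4$. For one of these two alternatives, the event of stopping by time $t_0$ with an answer that is wrong for it has $\mathbb P_\Theta$-probability at least $1/8$. Its probability under that alternative is at most $\delta$. Each pull contributes at most $145\epsilon^2$ to the KL divergence, so data processing gives
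$$145\epsilon^2t_0\ge(j/8-1)\log2 .$$
This is false for $j\ge20$. Therefore $\mathbb P_\Theta(\tau_\delta\le t_0)<1/4$.

**Step 4: Simulation.** In the No case, Definition 3 and Step 2 give
$$\mathbb E[\tau_\delta]\le\frac{26Rj}{g\epsilon^2}+\Psi\cdot\operatorname{poly}(K,d,1/\beta)\,j^{1-1/C}.$$
This is at most $t_0/4$ once $j$ is a sufficiently large polynomial in $\Psi,K,d,1/\beta$. Then $\mathbb P(\tau_\delta\le t_0)\ge3/4$.

Simulate $t_0$ rounds, and answer No exactly when the algorithm stops. The Gaussian bits that it reads can be generated within the time bound, with total variation error at most $0.01$.

For linear bandits, choose the rows of $X$ as a basis from among the all-ones vector, the probe indicators and the rows of $B$. Then $m\le2d$ and the model has an intercept. Restricting the alternatives cannot increase $T^\star$, and the two alternatives in Step 3 remain in the model. ∎

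### B.2. Proof of Theorem 1(b,c)

A projection game is a bipartite graph with a map $\pi_e$ on each edge $e=(u,v)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

Moshkovitz & Raz (2010) prove the following for each fixed $\beta>0$. A 3SAT formula with $N_0$ clauses can be mapped in polynomial time to a projection game with $N_0^{1+o(1)}$ edges and constant alphabets. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $\beta$.

Fix an integer $g\ge\max\{4,2\cdot10^6R\}$ and take $\beta=1/(2g)$. Use one block $y_u$ for the label distribution of each vertex. The rows of $G$ are the coordinates of $\pi_e(y_u)-y_v$, where $\pi_e(y_u)$ is the image distribution. For each edge $(u,v)$ and each sign vector $\sigma$, the matrix $F$ has the row $\sigma^\top y_v$.

A labelling that satisfies all edges gives the Yes case. Suppose instead that the formula is unsatisfiable and $\|Gy\|_\infty\le\beta$. Independent labels drawn from the blocks satisfy $(u,v)$ with probability at least $\|y_v\|_2^2-\beta$. Hence
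$$\|Fy\|_2^2/d_2=\mathbb E_{(u,v)}\|y_v\|_2^2\le2\beta=1/g.$$
Since $K,d=N_0^{1+o(1)}$, Lemma 5 proves both claims. ∎

### B.3. Proof of Theorem 1(a)

The random clause sets below follow Aaronson et al. (2014) and Dinur & Manurangsi (2018). The conditioning argument follows Raghavendra & Tan (2012) and Braverman et al. (2017).

We use the quasi-linear PCP theorem (Dinur, 2007) with the degree reduction of Papadimitriou & Yannakakis (1991). There are constants $\gamma_0>0$ and $b_0$ for which the following holds. A formula with $N_0$ clauses maps in polynomial time to a 3CNF with $N=N_0\operatorname{polylog}N_0$ clauses, in which each variable occurs at most $b_0$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least $\gamma_0N$ clauses.

We may assume that $1/\gamma\ge3$ is an integer and that $N$ is large. Fix $\vartheta'\in(1/2,\vartheta)$ and set
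$$\alpha=N^{\vartheta'-1},\qquad h=N^{24/\gamma},\qquad r=2\lceil\log^2N\rceil,\qquad t=6r/\gamma,\qquad M=h^t.$$

**Clause sets.** Form sets $A_1,\dots,A_h$ by including each clause independently with probability $\alpha$. With probability $1-o(1)$ the following hold.

- **(S1)** Every $|A_i|\le2\alpha N$. For $i\ne j$, at most $36b_0\alpha^2N$ variables occur in both $A_i$ and $A_j$.
- **(S2)** For each set $U$ of at least $\gamma_0N/2$ clauses, fewer than $N$ indices $i$ have $|A_i\cap U|<\alpha|U|/2$.

For (S1), at most $6b_0\alpha N$ clauses share a variable with a set of size at most $2\alpha N$. Chernoff's bound then applies with failure probability $e^{-\Omega(\alpha^2N)}$ for each pair. For (S2), Chernoff's bound and a union bound give failure probability at most $2^Nh^Ne^{-\alpha\gamma_0N^2/16}$.

A *label* is a pair $(i,b)$, where $b$ assigns the variables of $A_i$ and satisfies its clauses. We call $i$ the *index* of the label. Two labels *conflict* if they give some variable different values.

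**Lemma 6.** Suppose that the formula is unsatisfiable. If a distribution on labels gives each index probability at most $N^{-2}$, then two independent samples conflict with probability at least $c_1=c_1(\gamma_0,b_0)>0$.

*Proof.* Let $U$ be the set of clauses that lie in the sampled $A_i$ with probability less than $\alpha/4$. If $|U|\ge\gamma_0N/2$, then (S2) gives $\mathbb E|A_i\cap U|\ge(1-1/N)\alpha|U|/2$, a contradiction.

Give each variable the value that the sampled label assigns to it more often. This assignment violates at least $\gamma_0N/2$ clauses outside $U$. Any label that covers such a clause differs from the assignment on one of its three variables. So the clause has a variable that receives each value with probability at least $\alpha/12$.

There are at least $\gamma_0N/(2b_0)$ such variables. Two independent labels therefore disagree on at least $\gamma_0\alpha^2N/(288b_0)$ variables in expectation. Pairs with equal indices contribute at most $3/N$ to this expectation. By (S1), all other pairs disagree on at most $36b_0\alpha^2N$ variables. The claim follows. ∎

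**The gap instance.** There is one block $y_I$ for each $I\in[h]^t$. It is a distribution on the tuples $b=(b_1,\dots,b_t)$ for which the $(I_j,b_j)$ are pairwise non-conflicting labels. If a block has no such tuple, the formula is unsatisfiable and we stop.

For a set $J\subset[t]$ of size $r$, let $y_{I,J}$ be the marginal of $b_J$. Let $\bar y_{I,J}=y_{I',J}$, where $I'$ agrees with $I$ on $J$ and equals $1$ elsewhere. Thus $\bar y_{I,J}$ depends on $I$ only through $I_J$.

By writing assignments as padded bit strings, view all these distributions as vectors in $\mathbb R^{L_1}$, where $L_1=2^{\lceil6\alpha N\rceil t}$. Let $S$ be a uniformly random $k\times L_1$ sign matrix, where $k$ is a large constant multiple of $M\log L_1$. With probability $1-o(1)$, every $M$-sparse $x$ satisfies
$$\tfrac12\|x\|_2\le k^{-1/2}\|Sx\|_2\le2\|x\|_2$$
(Baraniuk et al., 2008).

Split an arbitrary $x$ into groups of $M$ coordinates, in decreasing order of magnitude. The Euclidean norms of all groups after the first sum to at most $\|x\|_1/\sqrt M$. This gives the standard consequences
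$$\frac{\|Sx\|_2}{\sqrt k}\le2\|x\|_2+\frac{2\|x\|_1}{\sqrt M},\qquad \|x\|_2\le\frac{2\|Sx\|_2}{\sqrt k}+\frac{5\|x\|_1}{\sqrt M}.\tag{5}$$

Let $Gy$ list all the vectors $S(y_{I,J}-\bar y_{I,J})$, and let $Fy$ list all the vectors $Sy_I$. Put $\beta=1/M$. A satisfying assignment gives point masses that witness the Yes case.

**Lemma 7.** If the formula is unsatisfiable and $y\in\mathcal Y$ has $\|Gy\|_\infty\le\beta$, then $\sum_I\|y_I\|_2^2<M^\gamma$.

*Proof.* Suppose that the sum is at least $M^\gamma$. We write $\mathsf H$ for Shannon entropy.

**Step 1: Discard unsupported tuples.** By (5), $\|y_{I,J}-\bar y_{I,J}\|_2^2\le144/M$. Discard $(I,b)$ if $\bar y_{I,J}(b_J)<y_I(b)/2$ for some $J$.

Fix $I$, $J$ and a value $b_J$ that causes a discard. Then $\bar y_{I,J}(b_J)<y_{I,J}(b_J)/2$. So the sum of $y_I(b)^2$ over all tuples with this value is at most
$$y_{I,J}(b_J)^2\le4\big(y_{I,J}(b_J)-\bar y_{I,J}(b_J)\big)^2 .$$
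The discarded pairs thus contribute at most $576\cdot2^t\le M^\gamma/2$. The remaining pairs have $W:=\sum y_I(b)^2\ge M^\gamma/2$.

**Step 2: Entropy bounds.** Draw a remaining pair $(I,b)$ with probability $y_I(b)^2/W$, and let $\Lambda=\mathbb E\log(1/y_I(b))$. Then $\mathsf H(I,b)=\log W+2\Lambda$. Gibbs' inequality, applied with $y_I$ and with $\bar y_{I,J}$, gives
$$\mathsf H(b\mid I)\le\Lambda,\qquad \mathsf H(b_J\mid I_J)\le\Lambda+\log2\quad\text{for every }J.$$
In particular $\mathsf H(I)\ge\log W+\Lambda$, and so $\Lambda\le t\log h$.

List the $t$ labels in an independent uniformly random order, as $v_1,\dots,v_t$, with indices $i_1,\dots,i_t$. This sequence is exchangeable. Conditioning on the order shows that $\mathsf H(i_1,\dots,i_t)\ge\mathsf H(I)$. Revealing the original positions of the first $r$ labels costs at most $r\log t$. Hence
$$f:=\mathsf H(v_1,\dots,v_r)\le3r\log h+\Lambda\le2t\log h .$$

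**Step 3: Two labels are nearly independent.** Let $a_s=\mathsf H(v_{s+1}\mid v_{\le s})$. By exchangeability, $a_s-a_{s+1}$ is the mutual information of $v_{s+1}$ and $v_{s+2}$ given $v_{\le s}$. So $a_s$ is nonincreasing, and $a_{r/2}\le2f/r$. Therefore some $s\in[r/2,r-1]$ has
$$a_s-a_{s+1}\le4f/r^2=O(1/\log N).\tag{6}$$

**Step 4: Their indices remain spread out.** By subadditivity and exchangeability,
$$t\,\mathsf H(i_{s+1}\mid v_{\le s})\ge\mathsf H(I)-f\ge\log W-3r\log h\ge\tfrac\gamma3\,t\log h .$$
Given $v_{\le s}$, let $\lambda$ be the total conditional probability of the indices whose conditional probability is at most $N^{-3}$. The entropy of this conditional law is at most
$$3\log N+1+\lambda\log h\le(\gamma/6+\lambda)\log h.$$
Thus $\mathbb E\lambda\ge\gamma/6$, and $\lambda\ge\gamma/12$ with probability at least $\gamma/12$.

On that event, Lemma 6 applies to the conditional law of $v_{s+1}$ restricted to these indices. So two conditionally independent copies of $v_{s+1}$ conflict with probability at least $c_1(\gamma/12)^3$. But $v_{s+1}$ and $v_{s+2}$ have the same conditional law and never conflict. By Pinsker's inequality, this contradicts (6). ∎

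By (5) and Lemma 7, an unsatisfiable formula gives
$$\|Fy\|_2^2/d_2\le8(M^\gamma+1)/M\le16M^{\gamma-1}$$
whenever $\|Gy\|_\infty\le\beta$. This is the No case with $g=\lfloor M^{1-\gamma}/16\rfloor$.

The sizes are $d=O(2^tMk)=M^{2+o(1)}$ and $\log K=O(N^{\vartheta'}\log^2N)=M^{o(1)}$. The assumed ratio is therefore at most $M^{1-2\gamma+o(1)}=o(g)$. Lemma 5 decides the formula with error below $1/3$ in time $2^{O(N^{\vartheta'}\log^2N)}\le2^{O(N_0^\vartheta)}$. This contradicts $\mathrm H(\vartheta)$. ∎

## C. Structural Reduction: Proof of Lemma 2

**Part (i).** Let $\|\Delta\|_n<1$ and $\xi'=\Delta z$. By (F1), $\|\xi'\|_\Sigma\le cs$. Since $Bz\le-s\mathbf 1$, the point $z$ remains feasible under $\Theta+\Delta$.

Suppose that $u$ is feasible under $\Theta+\Delta$ and beats $z$ by more than $\epsilon$. Then $u\ne z$. Put $\xi=\Delta(u-z)$ and $r=\|\xi\|_\Sigma$. Then $u\in Q_r$ and $r<\|u-z\|_{n,*}$, which contradicts (4).

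**Part (ii).** Let $(p_0,n_0)$ be a certificate of mass at most $T_0$, and fix a scale $T\ge T_0$. Put $z_0=Xp_0$ and $s_0=T^{-1/2}\|z_0\|_X$. By (F1)–(F3),
$$Bz_0\le-\|z_0\|_{n_0,*}\mathbf 1\le-s_0\mathbf 1 .$$
So $z_0$ is feasible in (2), and $\theta^\top z\ge\theta^\top z_0$.

Let $n=n_0+Tn^{z_0}+Tn^z$. This design has mass at most $4T$, and $(p_0,n)$ is a certificate. Write $\|\cdot\|=\|\cdot\|_{n,*}$ and $S=s+s_0$. By (F3),
$$\|z\|\le s,\qquad\|z_0\|\le s_0,\qquad\|v\|_X\le2\sqrt T\,\|v\|\quad\text{for all }v.$$

For $w\in Z$ and $0<\gamma\le1$, we have
$$Bw\le-\gamma\|w\|\mathbf 1\quad\Longrightarrow\quad\theta^\top(w-z_0)+\gamma\|w-z_0\|\le\epsilon .\tag{7}$$
Indeed, $w$ stays feasible under every perturbation of norm $\gamma'<\gamma$. By (F1) and (F2), one of these raises its advantage over $z_0$ by $\gamma'\|w-z_0\|$. Taking $w=z$ and $\gamma=1$ gives
$$\theta^\top z_0\le\phi(T)\le\theta^\top z_0+\epsilon,\qquad\|z-z_0\|\le\epsilon .\tag{8}$$

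We claim that *if some $u\in Q_r$ has $r<c\|u-z\|$, then $\phi(4^7T)>\phi(T)+\epsilon/2$.*

Put $R=\|u-z\|>0$. The witnesses in (3) satisfy $\|\xi\|_\Sigma<2cR$ and $\|\xi'\|_\Sigma\le2cs$. After a slight increase of $\xi_0$, these bounds still hold and $\theta^\top(u-z)+\xi_0>\epsilon$.

**Case 1: $R\ge2S$.** Here $\|u-z_0\|\ge R/2$ and $\|u\|\ge R/2$. By (F1), choose $\Delta^1$ with $\Delta^1(u-z_0)=\xi$ and $\|\Delta^1\|_n\le4c$. Let $\zeta=\xi'-\Delta^1z_0$, so that $\|\zeta\|_\Sigma\le4cS$. Define $\Delta^2$ as follows.

- If the model has an intercept $y$, take $\Delta^2=\zeta y^\top$. Since $\|\cdot\|_X\le1$ on $Z$, we have $S\le2/\sqrt T$. Hence $\|\Delta^2\|_n\le4cS\cdot2\sqrt T\le16c$.
- Otherwise, take the matrix from (F1) with $\Delta^2u=(0,\zeta_{1:d})$. Its reward row is zero, and (F2) gives $\|\Delta^2\|_n\le4c\sqrt\kappa$.

In both cases, $\Delta=\Delta^1+\Delta^2$ satisfies
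$$\|\Delta\|_n<1,\qquad(\Delta u)_{1:d}=(\xi+\xi')_{1:d},\qquad(\Delta(u-z_0))_0=\xi_0 .$$
Under $\Theta+\Delta$, the point $u$ is feasible and beats $z_0$ by more than $\epsilon$. This contradicts the certificate $(p_0,n)$, so Case 1 cannot occur.

**Case 2: $R<2S$.** Now $\|u\|\le3S$ and $Bu\le6cS\,\mathbf 1$. Let $w=0.8u+0.1z+0.1z_0$. Since $c\le1/600$,
$$Bw\le-\tfrac S{20}\mathbf 1,\qquad\|w\|\le3S .$$
By (3) and (8),
$$\theta^\top(w-z)\ge0.7\epsilon-R/300,\qquad\|w-z_0\|\ge0.8R-\epsilon .$$
Applying (7) with $\gamma=1/60$ gives
$$\epsilon\ge0.7\epsilon-\frac R{300}+\frac{0.8R-\epsilon}{60}.$$
Hence $R\le32\epsilon$, and $\theta^\top(w-z)>\epsilon/2$. Finally,
$$\|w\|_X/\sqrt{4^7T}\le6S/128\le S/20,$$
so $w$ is feasible in (2) at scale $4^7T$. This proves the claim.

By (8), all the values $\phi(T)$ with $T\ge T_0$ lie in an interval of length $\epsilon$. The jump in the claim therefore cannot occur at both $T_0$ and $4^7T_0$. At a scale where it does not occur, $c\|u-z\|\le r$ for all $r$ and all $u\in Q_r$. Then $n/c^2$ satisfies (4). ∎

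## D. Analysis of the Semidefinite Planner

### D.1. Proof of Lemma 3

The proof combines the conditioning step of Lovász & Schrijver (1991) with Gaussian rounding in the manner of Nemirovski et al. (1999).

**Step 1: Duality.** Let $\Gamma$ bound the absolute value of every coordinate on $P$. By Farkas' lemma, each $\Gamma\pm\omega_i$ is a nonnegative combination of $l_0,\dots,l_J$. Consider the identity
$$k\Gamma^2+1=\sum_i(\Gamma-\omega_i)(\Gamma+\omega_i)+(1+\|\omega\|_2^2).\tag{9}$$
It shows that the constant $1$ is an interior point of $\mathcal K(P)$.

Suppose that $\beta-\|A\omega\|_2^2\notin\mathcal K(P)$. Separation then gives a linear functional $\tilde{\mathbb E}$ that is nonnegative on $\mathcal K(P)$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\|A\omega\|_2^2\ge\beta$. Put
$$\bar\omega=\tilde{\mathbb E}\omega\in P,\qquad C=\tilde{\mathbb E}(\omega-\bar\omega)(\omega-\bar\omega)^\top\succeq0 .$$
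Write $l_i(\omega)=b_i+a_i^\top(\omega-\bar\omega)$ with $b_i\ge0$, and let $A_0$ be the linear part of $A$.

**Step 2: Conditioning.** We have $\tilde{\mathbb E}\,l_il_j=b_ib_j+a_j^\top Ca_i\ge0$. If $b_i>0$, this says that $\bar\omega+Ca_i/b_i\in P$. If $b_i=0$, it says that $Ca_i$ is a recession direction of $P$, and so $Ca_i=0$. In both cases,
$$\|A_0Ca_i\|_2\le2Rb_i .$$

**Step 3: Rounding.** Let $v=CA_0^\top g$ and $Y=\max_{i:b_i>0}|a_i^\top v|/b_i$. Each $a_i^\top v/b_i$ is a centred Gaussian with variance at most $4R^2$. By (F4), $\mathbb EY^2\le16R^2\log2J$.

Moreover $a_i^\top v=0$ when $b_i=0$. So if $Y>0$, both points $\bar\omega\pm v/Y$ lie in $P$. If $Y=0$, then $v=0$. In either case,
$$g^\top A_0v\le Y\max_{\omega\in P}|\langle g,A\omega\rangle| .$$
Taking expectations and using Cauchy–Schwarz gives $\operatorname{tr}(A_0CA_0^\top)\le4RW\sqrt{\log2J}$. Since $W\ge R$,
$$\tilde{\mathbb E}\|A\omega\|_2^2=\|A\bar\omega\|_2^2+\operatorname{tr}(A_0CA_0^\top)\le5RW\sqrt{\log2J}<\beta .$$
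This is a contradiction. ∎

### D.2. Proof of Proposition 1

**Step 1: The loss on $Q_r$.** Describe (3) with the variables $q\in\triangle_K$, $\xi$, $\xi'$, and one variable for each absolute value in $\psi$. This gives a bounded rational polytope $P_r$ with $J=O(K+d^2)$ inequalities. Its image under $u=Xq$ is $Q_r$.

Apply Lemma 3 with $A\omega=V(n)^{-1/2}(Xq-z)$. Clearly $W^2\le mR^2$.

For a second bound, note that membership of $Xq$ in $Q_r$ depends on $q\in\triangle_K$ only through $\Theta Xq\in\mathbb R^{d+1}$. The vertices of $\{q'\in\triangle_K:\Theta Xq'=\Theta Xq\}$ have at most $d+2$ nonzero entries. So $A(P_r)$ is the convex hull of points that lie in at most $K^{d+2}$ subspaces, each of dimension at most $d+3$. Applying (F4) to the projections of $g$ on these subspaces gives $W^2\le4(d+3)R^2\log2K$.

Set
$$\rho_0=\Big\lceil5\sqrt{\min\{m,\ 4(d+3)\log2K\}\,\log2J}\Big\rceil .$$
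For every $r'>0$ and every nonempty $Q_r$, we obtain
$$\max_{u\in Q_r}\|u-z\|_{n,*}\le r'\quad\Longrightarrow\quad2\rho_0r'^2-\|Xq-z\|_{n,*}^2\in\mathcal K(P_r).\tag{10}$$

**Step 2: The program.** On input $T_0$, the planner tries $T=T_0$ and $T=4^7T_0$. It skips a scale if (2) is infeasible or $Q_0\ne\emptyset$. Otherwise it seeks a design with
$$n\ge\bar n:=\frac T{c^2}n^z+\frac TK\mathbf 1,\qquad\|n\|_1\le\frac{70\rho_0T}{c^2},$$
$$\frac{r^2}4-\|Xq-z\|_{n,*}^2\in\mathcal K(P_r)\quad\text{for each power of two }r\le4\sqrt{K/T}\text{ with }Q_r\ne\emptyset .\tag{11}$$
We take $\rho=70\cdot4^7\rho_0/c^2$.

**Step 3: Every solution gives a certificate.** By (F3), $n\ge\bar n$ implies $\|z\|_{n,*}\le cs$. It also implies $\|u-z\|_{n,*}\le2\sqrt{K/T}$ on all of $Z$.

For $0<r'<2\sqrt{K/T}$, choose a power of two $r\in[r',2r')$. Then $Q_{r'}\subseteq Q_r$, and (11) gives $\|u-z\|_{n,*}\le r/2<r'$ on $Q_{r'}$. So (4) holds and Lemma 2(i) applies.

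**Step 4: A solution exists.** Take the scale $T$ and the design $n^\circ$ from Lemma 2(ii). Then $Q_0=\emptyset$, since a point of $Q_0$ would satisfy both $u=z$ and $\theta^\top(u-z)\ge\epsilon$.

The design $16\rho_0n^\circ+\bar n$ has mass at most $66\rho_0T/c^2$. By (10), it satisfies (11) even with $r^2/8$ in place of $r^2/4$.

**Step 5: Running time.** Below, "poly" means polynomial in the planner's input length. The least $r$ with $Q_r\ne\emptyset$ is the positive value of a rational linear program. It is therefore at least $2^{-\rm poly}$, and (11) has polynomially many conditions.

Parametrise each $P_r$ in its affine hull, and delete the inequalities that vanish identically. Steps 1–4 apply equally to this description. With $\tilde\omega=(1,\omega)$, write
$$Xq-z=U\tilde\omega,\qquad r^2/4-\sum_{i,j}\Lambda_{ij}l_il_j=\tilde\omega^\top E_r(\Lambda)\tilde\omega ,$$
where $E_r(\Lambda)$ is symmetric. By the Schur complement, each condition in (11) becomes a linear matrix inequality in $n$ and its own multipliers $\Lambda\ge0$:
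$$\begin{pmatrix}E_r(\Lambda)&U^\top\\U&V(n)\end{pmatrix}\succeq0 .$$

The polytope $P_r$ has a point at which every $l_i\ge2^{-\rm poly}$. Evaluating the inequality at that point shows that all feasible multipliers are at most $2^{\rm poly}$.

For the solution in Step 4, expand the spare constant $r^2/8$ by (9). This makes the Schur complement at least $2^{-\rm poly}I$. Each entry of $n$ and of the multipliers can then be increased by any amount up to $2^{-\rm poly}$ without losing feasibility.

So the feasible set lies in a ball of radius $2^{\rm poly}$ and contains a cube of side $2^{-\rm poly}$. Gaussian elimination provides an exact separation procedure. Under these conditions the ellipsoid method finds a rational feasible point in polynomial time (Grötschel et al., 1988). If it finds none within its time bound at either scale, the planner fails. ∎

## E. Sample Complexity Analysis of SPRUCE

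### E.1. Proof of Lemma 4

Condition on the history before step 4 of phase $k$, and suppose that $p\notin\Pi(\Theta)$. Since $(p,n)$ is a certificate at $\hat\Theta$, we have $\|\hat\Theta-\Theta\|_n\ge1$.

If the test accepts, the exact least-squares estimate in step 4 is within $2\eta$ of $\hat\Theta$. Its error then has a component of at least $1-2\eta$ in the fixed direction $\hat\Theta-\Theta$, for the inner product of $\|\cdot\|_n$. Every arm $a$ is pulled at least $\lambda_kn_a$ times, so this component is a centred Gaussian with variance at most $1/\lambda_k$.

The acceptance probability is thus at most $e^{-\lambda_k(1-2\eta)^2/2}\le\delta/(2k^2)$. These bounds sum to less than $\delta$. ∎

### E.2. Proof of Theorem 2(i,ii)

The library takes $L=O(\mathsf b)$ steps to build. Phase $k$ starts with at least $T_k$ pulls, so $k=O(\log(2tL))$ in round $t$. The estimates have length polynomial in $\mathsf b$ and $k$. Proposition 1 now gives (i).

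For (ii), let $\hat\Theta^{\rm ex}$ and $\tilde\Theta^{\rm ex}$ denote the exact least-squares estimates. Let $N_k$ be the number of pulls per arm in step 1. Each $N_k\|(\hat\Theta^{\rm ex}-\Theta)x_a\|_\Sigma^2$ is dominated by $\chi^2_{d+1}$. By (F4),
$$\mathbb E\sup_{\|n'\|_1\le\rho T_k}\|\hat\Theta^{\rm ex}-\Theta\|_{n'}^2\le D/h .$$
If step 4 is executed, then, conditionally on the preceding history,
$$\mathbb E\|\tilde\Theta^{\rm ex}-\Theta\|_n^2\le m(d+1)/\lambda_k\le D/h .$$

Call a phase *bad* if either squared error exceeds $(\eta/4)^2$, and *good* otherwise. By Markov's inequality, a phase is bad with conditional probability at most $32D/(h\eta^2)=\eta/4\le1/16$.

In a good phase, each computed estimate is within $\eta/2$ of $\Theta$ in the relevant norms. So SPRUCE stops in a good phase whenever the planner succeeds.

Let $k^\star$ be the first $k\ge1$ with $T_k\ge2T^\star$. For $k\ge k^\star$, Lemma 1 gives a certificate at $\Theta$ of mass at most $T_k/2$. In a good phase it shifts to a certificate at $\hat\Theta$ of mass at most $T_k$, so the planner succeeds.

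Phase $k$ uses at most $C_k=\rho T_k(h+\lambda_k)+2K$ pulls. Hence
$$\mathbb E[\tau_\delta]\le\sum_{k\le k^\star}C_k+\sum_{j\ge1}(\eta/4)^jC_{k^\star+j}=O\big(\rho T_{k^\star}(L+h+\log k^\star)+Kk^\star\big).$$
The parameters satisfy
$$h=O(D+D^{1/4}L^{3/4})=O(D+L),\qquad T_{k^\star}\le8T^\star+4/L,\qquad k^\star=O(\log(2+LT^\star)).$$
Thus $\log k^\star=O(L+\log\log(3+T^\star))$. The inequality $K\log x\le K\log K+x$ gives $Kk^\star=O(D+LT^\star)$. Substituting these bounds proves (ii). ∎

### E.3. Proof of Theorem 2(iii)

**Step 1: Rational certificates suffice.** Let $(p,n)$ be a certificate at $\Theta$, let $z=Xp$, and fix $\beta\in(0,1)$. We show that some rational policy is correct on the compact ball
$$\mathcal B=\{\Theta':\|\Theta'-\Theta\|_n\le1-\beta\}.$$
If $z=0$, take any rational point of the rational polytope $\{p'\in\triangle_K:Xp'=0\}$.

Suppose that $z\ne0$. By (F1) and (F2), $B'z\le-\frac\beta2\|z\|_{n,*}\mathbf 1$ on $\mathcal B$. So feasibility holds with a uniform margin.

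Next, perturb only the reward row. This shows that some $\beta'>0$ satisfies
$$\theta'^\top(u-z)+\beta'\|u-z\|_2\le\epsilon$$
for every $\Theta'\in\mathcal B$ and every $u$ feasible under $\Theta'$. With $\Gamma=\max_{\mathcal B}\|\theta'\|_2$, we get $\theta'^\top(u-z)\le\epsilon\Gamma/(\Gamma+\beta')$. So optimality also holds with a uniform margin. Every policy close enough to $p$ is therefore correct on $\mathcal B$.

Now fix $\gamma\in(0,1/4)$. Take $n$ of nearly least mass and $\beta$ small. Shift the resulting certificate to a nearby rational centre, and round the design up. This gives a rational certificate $(p^0,n^0)$ at a rational $\Theta^0$ with
$$\|n^0\|_1\le(1+\gamma)T^\star/2,\qquad\|\Theta^0-\Theta\|_{n^0}\le\gamma .$$
The triple does not depend on $\delta$, so it is in the library for all small $\delta$.

**Step 2: Good phases use a nearly optimal certificate.** Suppose that the planner succeeds in a good phase $k$. Shifting its certificate to $\Theta$ shows that $T^\star/2\le2\rho T_k$. Hence $\|n^0\|_1\le4\rho T_k$, and so $\|\hat\Theta-\Theta\|_{n^0}\le\eta$.

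Step 3 of Algorithm 1 therefore selects a certificate of mass at most
$$M_\delta=\frac{(1+\gamma)T^\star}{2(1-\gamma-2\eta)^2},$$
and SPRUCE stops in this phase. In particular, at most one good phase executes step 4. It follows that
$$\mathbb E[\tau_\delta]\le\lambda_{k^\star}M_\delta+\sum_{k\le k^\star}\Big(\rho T_k\big(h+\tfrac\eta4\lambda_k\big)+2K\Big)+\sum_{j\ge1}(\eta/4)^jC_{k^\star+j}.$$

As $\delta\to0$, we have $\eta\to0$, $h=o(L)$, $k^\star=O(\log L)$, $T_{k^\star}=O(1)$ and $\lambda_{k^\star}=(2+o(1))L$. Both sums are thus $o(L)$, and
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac{1+\gamma}{(1-\gamma)^2}\,T^\star .$$
Letting $\gamma\to0$ proves (iii). ∎

**Remark 1 (Known domains).** Suppose that $\Theta$ is known to lie in a domain defined by rational polynomial inequalities, and that (1) gives $T^\star<\infty$. Test library entries only against instances in that domain. Shifting, Lemma 4 and Step 2 remain valid. Part (iii) then holds with the characteristic time for rational policies and alternatives in the domain. This constant is at most that of every rational answer grid.
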